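# The likelihood of a randomly scaled Gaussian signal: a computational dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a centered Gaussian vector whose precision matrix has nonpositive off-diagonal entries, observed with an i.i.d. multiplicative noise having a symmetric, computable density $p$. No Markov property is assumed. If $t\mapsto t^{-1/2}p(t^{-1/2})$ is log-concave, a randomized algorithm approximates the likelihood and samples the signal given the data. Its cost is polynomial in the input length, the inverse accuracy, and bounds on the precision matrix, the data and their inverses. For every other such $p$, approximating the likelihood is, in the worst case, at least as hard as approximately counting independent sets in bipartite graphs. Without the sign condition on the precision matrix, it is NP-hard for every such $p$.

MSC: primary 62M09, 68Q17; secondary 60E15, 65C05, 82B20.

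Keywords: hidden Gaussian signal, multiplicative noise, likelihood, correlation inequalities, approximate counting.

Running title: Randomly scaled Gaussian signals.

## 1 Introduction

Likelihood inference for a hidden process requires an integral whose dimension is the sample size. A basic example is a Gaussian signal $(U_i)$ observed through

$$Z_i=U_i\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $\varepsilon_i$ are i.i.d., symmetric and independent of the signal.

Genon-Catalot (2003) and Genon-Catalot and Kessler (2004a, 2004b) found that this integral is explicit when the signal is an AR(1) process and $\varepsilon_i^{-2}$ is exponential, or Gamma with integer shape. They point out that the Gaussian noise has to be given up. Their model led to the theory of computable filters (Chaleyat-Maurel and Genon-Catalot, 2006; Papaspiliopoulos and Ruggiero, 2014; Kon Kam King et al., 2021). Consistency of the maximum likelihood estimator has since been proved for large classes of hidden Markov models on noncompact spaces (Douc et al., 2011).

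Computable filters rely on a Markov structure in time, and so does recursive numerical integration. Neither gives a polynomial method for a general long memory signal or spatial field. Algorithms for log-concave integrals (Applegate and Kannan, 1991) do not apply either: with the above noise, the integrand vanishes on every coordinate hyperplane and has a mode in each of the $2^n$ orthants. We therefore ask which noises give a tractable likelihood when the Markov property is removed.

We answer this question for *attractive* signals, those whose precision matrix has nonpositive off-diagonal entries. Let $p$ be the noise density, assumed computable, and set

$$\psi(t)=t^{-1/2}p(t^{-1/2}),\qquad t>0. \tag{2}$$

If $\psi$ is log-concave, the likelihood can be approximated in randomized polynomial time, in the sense of Section 4.1, where the size of an input includes the magnitudes of the matrix, the data and their inverses. No weak dependence is required. If $\psi$ is not log-concave, such an algorithm for all attractive signals would give one for #BIS, the problem of counting independent sets in bipartite graphs, for which none is believed to exist (see Dyer et al., 2004). The noise of Genon-Catalot and Kessler is on the first side and the Gaussian noise is on the second.

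The closest algorithmic result is the theorem of Jerrum and Sinclair (1993) on the ferromagnetic Ising model, which we use as a subroutine. Some continuous spins, such as the quartic one, are limits of sums of Ising spins (Simon and Griffiths, 1973), and Miao (2026) gives polynomial algorithms for the XY model. Our class contains spins which are not such limits (Section 3.2). We obtain the algorithm from an isoperimetric inequality for $(|U_1|,\dots,|U_n|)$ given the data. To our knowledge, this inequality and the dichotomy are new.

Section 2 describes the model and Section 3 its likelihood. Section 4 states the main theorem and proves the isoperimetric inequality. Section 5 constructs the algorithm and Section 6 proves the hardness statements. Section 7 discusses limitations and open problems. The Appendix states the classical results that we use and proves one technical lemma.

## 2 Model and assumptions

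In (1), $U$ has distribution $\mathcal N(0,Q^{-1})$, with $Q$ positive definite. The density $p$ is fixed. We always assume:

**(H0)** $p$ is even. At a rational point, $p$ and its distribution function can be evaluated within $2^{-k}$ in time polynomial in $k$ and in the length of the argument.

The variable $\Gamma=\varepsilon_1^{-2}$ has density $\psi(t)/t$, so that

$$\int_0^\infty\psi(t)\,\frac{dt}{t}=1. \tag{3}$$

The two conditions under study are the following.

**(H1)** $Q$ is attractive: $Q_{ij}\le0$ for $i\ne j$.

**(H2)** $\psi$ coincides almost everywhere with a log-concave function on $(0,\infty)$.

Under (H2), we take the log-concave version of $\psi$, and (H0) refers to this version.

Condition (H1) is preserved by marginalization, because removing the coordinate $k$ changes $Q_{ij}$ into $Q_{ij}-Q_{ik}Q_{kj}/Q_{kk}$. It holds in the following cases.

1) An AR(1) process with coefficient $a\ge0$. The sign of $a$ does not affect the law of the observations.

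2) A conditional autoregression with nonnegative coefficients on any graph, observed on any subset of the vertices.

3) The long memory process ARFIMA$(0,d,0)$, $0<d<1/2$. Its spectral density is proportional to $(1-\cos\omega)^{-d}=(1-\sum_{k\ge1}c_k\cos^k\omega)^{-1}$, with $c_k>0$ and $\sum c_k=1$. Its covariance is thus proportional to the Green function of a transient random walk. The restriction of this Green function to a finite set has inverse $I-P$, where $P\ge0$ is the transition matrix of the walk watched on that set.

Below, "increasing" means nondecreasing for the coordinatewise order, and $u^2=(u_1^2,\dots,u_n^2)$. The letters $c,C$ denote positive constants which depend only on $p$, as do the constants in $O(\cdot)$.

## 3 Exact likelihood

### 3.1 Derivation for a general noise

Given $U_i=u$, the density of $Z_i$ is $|z|^{-1}\psi(u^2/z^2)$. For data $z$ with nonzero coordinates, the likelihood is

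$$L(Q,z)=\frac{(\det Q)^{1/2}}{(2\pi)^{n/2}\prod_i|z_i|}\;\mathcal I,\qquad \mathcal I=\int_{\mathbb R^n}e^{-u'Qu/2}\prod_i\psi(u_i^2/z_i^2)\,du. \tag{4}$$

The normalized integrand is the density of the *smoothing distribution*, the law of $U$ given $Z=z$.

Put $J_{ij}=-Q_{ij}$ for $i\neq j$ and $J_{ii}=0$. Writing $u_i=\sigma_ir_i$ with $r_i=|u_i|$, we get

$$\mathcal I=\int_{\mathbb R_+^n}\mathcal Z(r)\prod_iF_i(r_i^2)\,dr,\qquad F_i(x)=e^{-Q_{ii}x/2}\psi(x/z_i^2), \tag{5}$$

where

$$\mathcal Z(r)=\sum_{\sigma\in\{-1,1\}^n}\exp\Big(\sum_{i<j}J_{ij}r_ir_j\sigma_i\sigma_j\Big). \tag{6}$$

Under (H1), $\mathcal Z(r)$ is the partition function of a ferromagnetic Ising model. Under (H2), each $F_i$ is log-concave.

Now let $J$ be any symmetric matrix with nonnegative entries and zero diagonal. Let the $\nu_i$ be nonzero finite measures with compact support in $\mathbb R_+$, and consider the probability

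$$\mu(dr)\propto\mathcal Z(r)\prod_i\nu_i(dr_i). \tag{7}$$

Conditioning on some coordinates replaces the corresponding $\nu_i$ by Dirac masses. The next lemma is known (see Karlin and Rinott, 1981, for Gaussian vectors, and Gunaratnam et al., 2025, for quartic spins).

**Lemma 3.1.** *Under (7), increasing functions are nonnegatively correlated. If $f$ is bounded and increasing, then $E(f\mid r_1,\dots,r_k)$ is increasing in $r_k$.*

*Proof.* Let $\langle\cdot\rangle$ denote expectation in the Ising model (6). For $i\ne j$,

$$\partial_i\partial_j\log\mathcal Z=J_{ij}\langle\sigma_i\sigma_j\rangle+\sum_{k,l}J_{ik}J_{jl}r_kr_l\big(\langle\sigma_i\sigma_k\sigma_j\sigma_l\rangle-\langle\sigma_i\sigma_k\rangle\langle\sigma_j\sigma_l\rangle\big)\ge0, \tag{8}$$

by the Griffiths inequalities, recalled as (A1) in the Appendix. The first assertion follows from (A2).

Fix $r_1,\dots,r_{k-1}$ and $s<s'$. By (8), the law of $(r_{k+1},\dots,r_n)$ given $r_k=s'$ has an increasing density with respect to its law given $r_k=s$. The second assertion thus follows from the first. □

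### 3.2 Examples of noises

Condition (H2) holds when $\Gamma$ is Gamma with any real shape $k>0$, since then $\psi(t)\propto t^ke^{-\lambda t}$. It also holds when $\Gamma$ has any log-concave density, and when $|\varepsilon_1|$ is Pareto with any index $a>0$, since then $\psi(t)\propto t^{a/2}1_{\{t\le1\}}$.

By (3), $\psi$ is not nondecreasing. Hence (H2) implies

$$\psi(t)\le Ce^{-ct}. \tag{9}$$

So (H2) fails for the Gaussian, Student, Laplace and symmetrized log-normal noises.

**Remark.** For noninteger $k$, the Fourier transform of $|u|^{2k}e^{-u^2}$ is entire of order two and is equivalent to a nonzero multiple of $|\xi|^{-2k-1}$ at infinity on the real line. It has finitely many real zeros, so by Hadamard's factorization it has nonreal ones. Thus (H2) does not imply the Lee–Yang property, which the spins of Simon and Griffiths possess.

## 4 Main results

### 4.1 Statement of the problem

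An *instance* is a pair $(Q,z)$ with rational entries. Its *size* is the least integer $M\ge\max(n,2)$ which bounds its binary length and satisfies

$$M^{-1}I\le Q\le MI,\qquad M^{-1}\le|z_i|\le M\quad(1\le i\le n). \tag{10}$$

A *polynomial approximation scheme* is a randomized algorithm which, given an instance and $\delta\in(0,1)$, runs in time polynomial in $M$ and $1/\delta$ and returns $\hat L$ with

$$P\big(|\log\hat L-\log L(Q,z)|\le\delta\big)\ge3/4.$$

The error concerns the whole log-likelihood, not its average per observation. Taking the median of $O(\log(1/\eta))$ runs reduces the failure probability to $\eta$. A scheme for #BIS is defined in the same way, with $M$ the number of vertices.

**Theorem 4.1.** *Assume (H0).*

1) *If (H2) holds, there is a polynomial approximation scheme for $L$ on the instances satisfying (H1). On these instances one can also draw, in time polynomial in $M$ and $1/\delta$, a vector whose law is within $\delta$ of the smoothing distribution in total variation.*

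2) *If (H2) fails, a polynomial approximation scheme for $L$ on the instances satisfying (H1) yields one for #BIS.*

3) *Whether or not (H2) holds, a polynomial approximation scheme for $L$ on all instances implies NP = RP.*

In the sampling statement, the algorithm selects a small box and the output is a uniform point of this box.

**Remark.** Suppose that (H2) holds, that $|\varepsilon_1|$ has a moment of some positive order, and that the eigenvalues of $Q$ lie between two fixed powers of $n$. The last condition holds for stationary AR(1) and ARFIMA signals with fixed parameters. For data drawn from the model, a union bound shows that (10) holds with $M$ a power of $n$, with probability tending to one.

### 4.2 A covariance inequality

Call a measure on $[0,R]$ *admissible* if it is a Dirac mass, or if it has a density $F(r^2)$ with $F$ bounded and log-concave. We write $x=r^2$.

The next result is a variant, for arbitrary increasing functions, of the Gaussian inequalities of Newman (1975) and Brydges, Fröhlich and Sokal (1983). Identity (12) is the integration by parts behind the random walk representation of Brydges, Fröhlich and Spencer (1982), who also used log-concavity in the squared variable.

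**Proposition 4.1.** *In (7), let the $\nu_i$ be admissible measures on $[0,R]$. For every smooth increasing function $f$ on $\mathbb R^n$ and every index $b$,*

$$\operatorname{Cov}_\mu\big(f(x),x_b\big)\le2R^4\sum_{j=1}^nE_\mu\,\partial_jf(x). \tag{11}$$

*Proof.* Fix $T>R^2$. Suppose first that $\nu_i$ has density $F_i(r^2)$, where $F_i$ is $C^1$ on $\mathbb R_+$, positive and log-concave on $[0,T)$, and zero on $[T,\infty)$. We prove (11) in this case, with $T^2$ in place of $R^4$. Put $F(x)=\prod_iF_i(x_i)$ and $\mathcal D=[0,T)^n$.

For a $C^1$ function $G$ on $\mathbb R_+^n$ vanishing outside $\mathcal D$, and for $t\in\mathcal D$, set

$$S^G(t)=\int_{\mathbb R^n}G(u^2+t)e^{u'Ju/2}du,\qquad V^G_{aj}(t)=\int_{\mathbb R^n}u_au_j\,G(u^2+t)e^{u'Ju/2}du.$$

For a vector $w=(w_a)$ of functions of $t$, define

$$(\mathcal Lw)_a=-2\,\frac{\partial w_a}{\partial t_a}-\sum_kJ_{ak}w_k.$$

The derivative in $u_a$ of $u_jG(u^2+t)e^{u'Ju/2}$ has integral zero. This reads

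$$(\mathcal LV^G_{\cdot j})_a=1_{\{a=j\}}\,S^G. \tag{12}$$

Let $\mu_t$ be the probability (7) built on the densities $F_i(r^2+t_i)$. Put $g(t)=S^{fF}(t)/S^F(t)=E_{\mu_t}f(x+t)$. Then

$$\partial_ag(t)=E_{\mu_t}\partial_af(x+t)+\operatorname{Cov}_{\mu_t}\big(f(x+t),(\log F_a)'(x_a+t_a)\big).$$

The function $(\log F_a)'(x_a+t_a)$ is decreasing and $\mu_t$-integrable. By Lemma 3.1, the covariance is nonpositive. Hence

$$\partial_ag\le S^{F\partial_af}/S^F. \tag{13}$$

Now consider

$$w_a=2T\sum_jV_{aj}^{F\partial_jf}-V^{fF}_{ab}+g\,V^F_{ab}.$$

When we apply (12), the terms carrying $1_{\{a=b\}}$ cancel, and

$$(\mathcal Lw)_a=2T\,S^{F\partial_af}-2(\partial_ag)\,V^F_{ab}.$$

We have $S^{F\partial_af}\ge0$. Also $0\le V^F_{ab}\le TS^F$, by (A1) and because $|u_au_b|\le T$ on the support. So (13) gives $\mathcal Lw\ge0$.

We deduce that $w\ge0$. Each $w_a$ is bounded on $\mathcal D$ and tends to $0$ as $t_a\uparrow T$. Integrating in $t_a$, we get

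$$w_a(t)\ge\frac12\sum_kJ_{ak}\int_0^{T-t_a}w_k(t+se_a)\,ds.$$

Choose $\kappa>\max_a\sum_kJ_{ak}$ and let $W=\sup_{a,t}e^{\kappa\sum_it_i}w_a^-(t)$, where $w_a^-$ is the negative part. Then $W$ is finite, and the last inequality gives $W\le W/2$. Thus $W=0$.

Dividing $w_b(0)\ge0$ by $S^F(0)$ and using $|u_bu_j|\le T$, we obtain

$$\operatorname{Cov}_\mu(f(x),x_b)\le2T^2\sum_jE_\mu\partial_jf(x).$$

Finally, every normalized admissible measure is a weak limit of normalized measures of the above kind. To see this, convolve $F$, or the Dirac mass in the variable $x$, with a Gaussian density of variance $\eta$. Multiply by $e^{-\eta/(T-x)}1_{\{x<T\}}$ and let $\eta\to0$. Both operations yield log-concave functions. Since $\mathcal Z$ is continuous and positive, the inequality passes to the limit. Then let $T\downarrow R^2$. □

### 4.3 An isoperimetric inequality

We now reveal the coordinates one at a time, as in the martingale method of Lu and Yau (1993); see also Chen et al. (2025).

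**Theorem 4.2.** *In (7), let the $\nu_i$ be admissible measures on $[0,R]$. Suppose that each $r_i$ has, given the other coordinates, a density bounded by $D$. Then, for every smooth increasing $f$,*

$$E_\mu\big|f(x)-E_\mu f(x)\big|\le16\,nD^2R^4\sum_jE_\mu\,\partial_jf(x). \tag{14}$$

*Proof.* Let $\rho$ be a bounded nonnegative variable with density at most $D$, and let $g$ be bounded and increasing. We first show that

$$E|g(\rho)-Eg(\rho)|\le8D^2\operatorname{Cov}(g(\rho),\rho^2). \tag{15}$$

Up to a constant, $g$ is almost everywhere a positive mixture of functions $1_{(s,\infty)}$. It is enough to treat one of them, with $q=P(\rho>s)\in(0,1)$. Let $\rho_+$ and $\rho_-$ be independent, with the laws of $\rho$ given $\rho>s$ and given $\rho\le s$. The left side of (15) is $2q(1-q)$, and the covariance is $q(1-q)E(\rho_+^2-\rho_-^2)$.

The bound on the density gives $E\rho_+\ge s+q/(2D)$ and $E\rho_-\le s-(1-q)/(2D)$. Hence

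$$E(\rho_+^2-\rho_-^2)\ge E(\rho_+-\rho_-)^2\ge1/(4D^2),$$

which proves (15).

Let $\mathcal F_k=\sigma(r_1,\dots,r_k)$ and $f_k=E(f(x)\mid\mathcal F_k)$. Given $\mathcal F_{k-1}$, the variable $r_k$ has density at most $D$, and $f_k$ is an increasing function of it by Lemma 3.1. The conditional law of $r$ satisfies the assumptions of Proposition 4.1. Therefore

$$E\big(|f_k-f_{k-1}|\,\big|\,\mathcal F_{k-1}\big)\le8D^2\operatorname{Cov}(f(x),x_k\mid\mathcal F_{k-1})\le16D^2R^4\sum_jE(\partial_jf(x)\mid\mathcal F_{k-1}).$$

Take expectations and sum over $k$. □

## 5 Approximation of the likelihood

In this section it is enough to obtain errors $O(\delta)$ for small $\delta$. All real numbers are needed with only polynomially many digits, and we do not keep track of rounding.

### 5.1 Integration over a box

**Proposition 5.1.** *Let $K\ge\max(n,2)$ be an integer and let $0\le J_{ij}\le K$. Let $I_i\subset[1/K,K]$ be closed intervals of length at least $1/K$. Let $h_i$ be $K$-Lipschitz on $I_i$, with $x\mapsto h_i(\sqrt x)$ concave. Consider*

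$$\exp\Big(\tfrac12u'Ju+\sum_ih_i(|u_i|)\Big)\prod_i1_{\{|u_i|\in I_i\}}. \tag{16}$$

*With a number of operations and evaluations of the $h_i$ polynomial in $K$ and $1/\delta$, one can sample from the normalized density (16) within $\delta$ in total variation. At such a cost, one can also estimate the logarithm of its integral within $\delta$, with probability at least $3/4$.*

*Proof.* **Discretization.** Let $\pi(r)=\mathcal Z(r)\exp\sum_ih_i(r_i)$ on $\prod_iI_i$, and let $\mu$ be the corresponding probability. Both $\log\pi$ and the exponent in (16) are $\Lambda$-Lipschitz in each $r_i$, with $\Lambda=2K^3$. Every point of $I_i$ lies in a subinterval of length $1/\Lambda$, so the one-dimensional conditional densities are at most $e\Lambda$. Theorem 4.2 applies with $D=e\Lambda$ and $R=K$.

Divide each $I_i$ into $m=\lceil nK\Lambda/\delta\rceil$ equal parts. Their lengths lie between $1/(Km)$ and $\delta/(n\Lambda)$. Let $\mathcal G$ be the grid of the centers $y$ of the resulting cells $C_y$, and let $\hat\mu(y)\propto\pi(y)$ on $\mathcal G$. On $C_y$ we have $|\log\pi-\log\pi(y)|\le\delta/2$. Hence

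$$e^{-\delta}\le\hat\mu(y)/\mu(C_y)\le e^\delta. \tag{17}$$

Consider the following chain on $\mathcal G$. With probability $1/2$ it does nothing. Otherwise it chooses a coordinate and a direction uniformly. It then moves from $y$ to the corresponding neighbor $y'$, if there is one, with probability $\min(1,\pi(y')/\pi(y))$. Its matrix $P$ is irreducible, reversible for $\hat\mu$, and has nonnegative eigenvalues. For neighbors, $P(y,y')\ge1/(4en)$.

**Increasing sets.** Let $A\subset\mathcal G$ be an increasing set and $S$ the union of its cells. In the variable $x=r^2$, the cells are again boxes. Prolong the outermost ones to infinity, so that $S$ becomes an increasing subset of $\mathbb R^n$. Apply (14) to the convolution of its indicator with a smooth approximate identity.

In the limit, the left side is $2\mu(S)\mu(S^c)$. The sum on the right becomes the integral of the density of $x$ over the faces separating a cell $y\in A$ from a cell $y'\notin A$. A face orthogonal to the coordinate $j$ contributes at most

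$$\frac1{2r_j}\,e\,Km\,\mu(C_y)\le2K^2m\,\mu(C_y).$$

With (17), this gives

$$\hat\mu(A)\hat\mu(A^c)\le CK^{14}m\sum_{y\in A,\,y'\notin A}\hat\mu(y)P(y,y'). \tag{18}$$

**Spectral gap.** Run the chain from two ordered points with the same random choices. If the chosen coordinates differ, one step cannot reverse their order. If they are equal, (8) shows that the upper point accepts an upward move whenever the lower one does, and that the lower point accepts a downward move whenever the upper one does. So $P$ maps increasing functions to increasing functions.

We use a standard consequence (see e.g. Nacu, 2003). Let $\lambda_2$ be the second eigenvalue, which we may suppose positive. Increasing functions span all functions on $\mathcal G$. So some increasing $f$ has a nonzero projection on the eigenspace of $\lambda_2$. This projection is $\lim_k\lambda_2^{-k}P^k(f-\hat\mu f)$, and is therefore increasing. Its upper level sets satisfy (18). By (A4),

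$$1-\lambda_2\ge c\,(K^{14}m)^{-2}.$$

Since $\min\hat\mu\ge m^{-n}e^{-nK\Lambda}$, the chain is within $\eta$ of $\hat\mu$ after a number $N$ of steps polynomial in $K$, $m$ and $\log(1/\eta)$.

**Sampling.** At each step, estimate the two required values of $\mathcal Z$ by (A3), with logarithmic error and failure probability at most $\eta/N$. The resulting process can be coupled with the exact chain so that they differ with probability $O(\eta)$.

Take $\eta=\delta$. Given the final state $y$, draw $r$ uniformly in $C_y$, and draw the signs by (A3) with couplings $J_{ij}y_iy_j$. For fixed signs, the exponent in (16) varies by at most $\delta$ on a cell. The total variation error is thus $O(\delta)$.

**Integration.** Put $\ell=K^5$. For $0\le k\le\ell$, define $\pi_k$ and $\hat\mu_k$ on the same grid with $kJ/\ell$ in place of $J$. Let $W_k=\sum_y\pi_k(y)$. Then $W_0$ is a product of one-dimensional sums, and

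$$W_{k+1}/W_k=E_{\hat\mu_k}(\pi_{k+1}/\pi_k),\qquad e^{-1}\le\pi_{k+1}/\pi_k\le e.$$

Sample from $\hat\mu_k$ and evaluate this ratio by (A3), both with accuracy $\delta/\ell$. By Hoeffding's inequality, polynomially many samples give all the $W_{k+1}/W_k$ with relative error $O(\delta/\ell)$, with probability at least $3/4$. This gives $\log W_\ell$ within $O(\delta)$. The product of $W_\ell$ and the volume of a cell equals the integral up to a factor $e^{\pm\delta/2}$. □

### 5.2 Proof of Theorem 4.1, 1)

We reduce (5) to a box. Put $\varphi(s)=\psi(s^2)$ and $s_i=r_i/|z_i|$. The function $\varphi$ is bounded and unimodal on $(0,\infty)$. Fix rationals $0<a_1<a_2$ at which it is positive. Restricting (4) to $u_i/|z_i|\in[a_1,a_2]$ gives

$$\mathcal I\ge e^{-CM^4}. \tag{19}$$

Let $H=\lceil C'M^4+\log(1/\delta)\rceil$, with $C'$ a large constant, and $S=\{s>0:\varphi(s)\ge2e^{-H}\}$. This is an interval containing $[a_1,a_2]$. By (9), $\varphi(s)\ge e^{-H}$ implies $s\le C\sqrt H$. Under the smoothing distribution, the event $\mathcal E=\{s_i\in S\text{ for all }i\}$ satisfies

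$$P(\mathcal E^c)\le2ne^{-H}C^n(2\pi M)^{n/2}/\mathcal I\le\delta.$$

Given $\mathcal E$ and the other moduli, $s_i$ has a density proportional to $\varphi(s)e^{g(s)}$ on $S$. Here $g$ is $\Lambda'$-Lipschitz, with $\Lambda'=CM^4\sqrt H$.

This density is at most $C\Lambda'$. Indeed, start from $s\in S$ and move in the direction of $(a_1+a_2)/2$ by at most $\min(1/\Lambda',(a_2-a_1)/2)$. By unimodality, the segment stays in $S$, and on it

$$\varphi\ge\min(\varphi(s),\varphi(a_1),\varphi(a_2))\ge c\,\varphi(s).$$

Integrating the density over this segment gives the bound.

Let $\eta=c\delta/(n\Lambda')$, with $c$ small. Bisection gives $0<b_1\le a_1$ and $b_2\ge a_2$ such that

$$\varphi(b_1)\ge e^{-H},\qquad\varphi(b_2)\ge e^{-H},\qquad S\subset[b_1-\eta,b_2+\eta].$$

Put $I=[b_1+\eta,b_2-\eta]$. The set $S\setminus I$ has length at most $4\eta$. So all the $s_i$ belong to $I$ with probability at least $1-2\delta$.

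On $[b_1^2,b_2^2]$, the function $\log\psi$ is concave with values in $[-H,C]$. For $s\in I$, the point $s^2$ is at distance at least $\eta^2$ from both ends. The slopes of $\log\psi$ there are at most $(H+C)/\eta^2$ in absolute value. Hence

$$I_i=|z_i|\,I,\qquad h_i(r)=-Q_{ii}r^2/2+\log\psi(r^2/z_i^2)$$

satisfy the assumptions of Proposition 5.1, with $K$ polynomial in $M$ and $1/\delta$. Restricting to this box changes $\log\mathcal I$ and the smoothing distribution by $O(\delta)$. □

### 5.3 Maximum likelihood

**Corollary 5.1.** *Assume (H0) and (H2), and fix an integer $d$. Let $z$ be rational, with $n$ and the length of $z$ at most $M$. Let $Q(\theta)$, $\theta\in[0,1]^d$, satisfy (H1) and (10), be $M$-Lipschitz in operator norm, and be computable in polynomial time. In time polynomial in $M$ and $1/\delta$, one can find $\tilde\theta$ such that, with probability at least $1-\delta$,*

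$$\log L(Q(\tilde\theta),z)\ge\max_\theta\log L(Q(\theta),z)-\delta.$$

*Proof.* By Jensen's inequality and (19),

$$E(|U|^2\mid Z=z)\le4M\log E\big(e^{|U|^2/(4M)}\mid Z=z\big)\le4M\log\big(C^n(4\pi M)^{n/2}/\mathcal I\big)\le CM^5.$$

The gradient of $\log L$ in $Q$ is $\frac12\big(Q^{-1}-E(UU'\mid Z=z)\big)$. So the log-likelihood is $CM^6$-Lipschitz in $\theta$. Apply Theorem 4.1, with medians, on a grid of mesh proportional to $\delta/M^6$, and return the best point. □

## 6 Hardness for the other noises

We use the noise to build a hidden variable whose modulus concentrates on two levels. Reductions from two competing phases follow Goldberg and Jerrum (2012). Our final encoding is a form of their reduction to the Ising model with fields of both signs (Goldberg and Jerrum, 2007). The work here is to produce the two levels from an arbitrary failure of (H2).

### 6.1 Auxiliary hidden variables

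Extend $\varphi(s)=\psi(s^2)$ to an even function. The variable $\zeta=1/\varepsilon_1$ has density $\varphi(s)/|s|$. Let $n_v$ be the $\mathcal N(0,v)$ density, and set

$$\varphi_v(u)=(\varphi*n_v)(u)=E\big(|\zeta|\,n_v(\zeta-u)\big),\qquad a_v(x)=\log\varphi_v(\sqrt x).$$

The function $\varphi_v$ is even and entire, and $0<\varphi_v(u)\le C_v(1+|u|)$ on $\mathbb R$. So $a_v$ is analytic on $[0,\infty)$ and bounded above by a multiple of $\log(2+x)$. For fixed rational $v$, it can be evaluated within $\eta$ on a fixed compact set in time polynomial in $1/\eta$, using Stieltjes sums and (H0).

**Lemma 6.1.** *There is a rational $v_1>0$ with $a_{v_1}'(0)>0$. If (H2) fails, there are a rational $v_2>0$ and a point $x_0>0$ with $a_{v_2}''(x_0)>0$.*

*Proof.* By the heat equation, $a_v'(0)=\partial_v\log\varphi_v(0)$. We have $\varphi_v(0)=E\psi(v\xi^2)$ with $\xi$ standard Gaussian, so (3) gives $\int_0^\infty\varphi_v(0)\,dv/v=1$. The positive function $v\mapsto\varphi_v(0)$ therefore cannot be nonincreasing. Its derivative is positive on an open set, which contains a rational.

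As $v\to0$, $\varphi_v\to\varphi$ almost everywhere. If $a_v$ were concave for all rational $v$, then $\liminf_k\exp a_{1/k}$ would be a log-concave version of $\psi$. □

Let $\mathcal A$ be the set of finite sums $A(x)=\sum_{l=1}^\ell a_{w_l}(\gamma_l^2x)$, with $w_l,\gamma_l$ positive rationals and repetitions allowed. Given such a sum and a vector $X\sim\mathcal N(0,Q_0^{-1})$, define a signal by

$$U_{il}=\gamma_lX_i+\sqrt{w_l}\,\xi_{il},$$

where the $\xi_{il}$ are standard Gaussian variables, independent of each other and of $X$. Let $Q$ be its precision matrix, and take all data equal to $1$. Conditioning on $X$ gives

$$L(Q,\mathbf 1)=E\exp\sum_iA(X_i^2). \tag{20}$$

If $Q_0$ is attractive, so is the precision of $(X,U)$, and hence so is $Q$. The eigenvalues of $Q^{-1}$ lie between $\min w_l$ and $\max w_l+\|Q_0^{-1}\|\sum\gamma_l^2$. Suppose that $Q_0$ is rational and that the pairs $(w_l,\gamma_l)$ come from a fixed finite list. Then $(Q,\mathbf 1)$ is an instance whose size is polynomial in $\ell$, the length of $Q_0$, $\|Q_0\|$ and $\|Q_0^{-1}\|$.

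### 6.2 A variable with two levels

**Lemma 6.2.** *If (H2) fails, there exist $A,B\in\mathcal A$, reals $d_1>0$ and $d_2$, and $0\le\alpha<\beta$ with the following properties. The set $\mathcal M$ of maximizers of $A(x)-d_1x$ on $[0,\infty)$ is finite. The maximizers of $B(x)-d_2x$ on $\mathcal M$ are exactly $\alpha^2$ and $\beta^2$.*

*Proof.* For positive integers $j,k$, let $A(x)=a_{v_2}(x)+jk^2a_{v_1}(x/k^2)$. As $k\to\infty$, it converges in $C^2[0,x_0]$ to $a_{v_2}(x)+ja_{v_1}'(0)x$. Choose $j$, then $k$, so that $A'>0$ on $[0,x_0]$ and $A''(x_0)>0$.

The function

$$d\mapsto\max_{x\ge x_0}(A(x)-dx)-\max_{0\le x\le x_0}(A(x)-dx)$$

is finite and continuous on $(0,\infty)$. It is positive for small $d$ and negative for large $d$, so it vanishes at some $d_1$. Since $A''(x_0)>0$, the point $x_0$ is not a maximizer. Thus $\mathcal M$ has points on both sides of $x_0$. It is finite because $A(x)-d_1x$ is analytic and tends to $-\infty$.

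The function $a_{v_1}$ is not affine, since it has a positive slope at $0$ and at most logarithmic growth. By analyticity, it is strictly convex or strictly concave on some interval $[0,\eta]$. Take $B(x)=a_{v_1}(\gamma^2x)$ with $\gamma$ rational and $\gamma^2\max\mathcal M<\eta$. No three of the points $(x,B(x))$, $x\in\mathcal M$, are aligned. Let $d_2$ be the slope of an edge of their upper convex hull, and let $\alpha^2,\beta^2$ be the abscissas of its ends. □

Let $\mathcal S=\{\pm\alpha,\pm\beta\}$. It has four elements, or three if $\alpha=0$.

**Lemma 6.3.** *There are constants $\tau\in(0,1)$ and $\kappa>0$ such that, for every large integer $N$, one can compute in time polynomial in $N$ a rational $m_N=d_1N^2+O(N)$ with the following property. Define the probability*

$$\rho_N(du)=C_N^{-1}\exp\big(N^2A(u^2)+NB(u^2)-m_Nu^2\big)\,du,$$

*and the sets $W_s=[s-N^{-\tau},s+N^{-\tau}]$ and $W=\bigcup_{s\in\mathcal S}W_s$. Then*

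$$\int_{W^c}e^{\kappa Nu^2}\rho_N(du)\le e^{-\kappa N},\qquad\rho_N(W_s)=|\mathcal S|^{-1}+O(1/N)\quad(s\in\mathcal S). \tag{21}$$

*In polynomial time one can also compute $\log C_N$ within $O(1/N)$, and $\alpha,\beta$ within $O(N^{-\tau})$.*

The proof is in Section 8.2.

### 6.3 Proof of Theorem 4.1, 2) and 3)

*Proof of 2).* Take a bipartite graph on $\{1,\dots,k\}=V_1\cup V_2$ with $\mathsf N$ independent sets. Orient its edges from $V_1$ to $V_2$. Add a vertex $0$ and an arc $(i,0)$ for each $i\ge1$. There are at most $k^2$ arcs, and each vertex meets at most $k$ of them. Let

$$q(s,s')=ss'-\frac{\beta s^2+\alpha s'^2}{\alpha+\beta}.$$

On $\mathcal S$ we have $|s|=(s^2+\alpha\beta)/(\alpha+\beta)$. Therefore, on $\mathcal S^2$,

$$q(s,s')=(|s|-\alpha)(|s'|-\beta)-(|ss'|-ss')\le0.$$

Equality holds exactly when $|s|\le|s'|$ and $ss'\ge0$.

Let us count the $s\in\mathcal S^{k+1}$ for which $q$ vanishes on every arc. If $|s_0|=\alpha$, all the $s_i$ equal $s_0$, which gives $|\mathcal S|-2$ configurations. If $s_0=\pm\beta$, all signs are determined by $s_0$. The remaining condition is that

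$$\{i\in V_1:|s_i|=\beta\}\cup\{j\in V_2:|s_j|=\alpha\}$$

is an independent set. Consequently, for $T=\lceil Ck/\delta\rceil$ with $C$ large,

$$\sum_{s\in\mathcal S^{k+1}}\exp\Big(T\sum_{\text{arcs}}q(s_i,s_j)\Big)=2\mathsf N+|\mathcal S|-2+O(\delta). \tag{22}$$

Let $N=\lceil(2k/\delta)^{C'}\rceil$ with $C'$ a large constant. Let $\vartheta\in[0,1]$ be a rational within $O(N^{-\tau})$ of $\beta/(\alpha+\beta)$, and put $\tilde q(s,s')=ss'-\vartheta s^2-(1-\vartheta)s'^2$. Define $Q_0$ by

$$\tfrac12u'Q_0u=m_N|u|^2-T\sum_{\text{arcs}}\tilde q(u_i,u_j).$$

This matrix is rational and attractive, and its eigenvalues are $2m_N+O(Tk)>0$. Apply (20) with the function $N^2A+NB\in\mathcal A$. We obtain an instance satisfying (H1), of size polynomial in $k$ and $1/\delta$, whose likelihood is

$$(2\pi)^{-(k+1)/2}(\det Q_0)^{1/2}\,C_N^{k+1}\,Y,\qquad Y=\int\exp\Big(T\sum_{\text{arcs}}\tilde q(u_i,u_j)\Big)\prod_{i=0}^k\rho_N(du_i). \tag{23}$$

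A scheme for $L$ thus gives $Y$ with relative error $O(\delta)$.

It remains to evaluate $Y$. The exponent is at most $Tk|u|^2$, and $Tk\le\kappa N$. By (21), the points having a coordinate outside $W$ contribute at most

$$(k+1)e^{-\kappa N}\big(1+e^{Tk(\beta+1)^2}\big)^k\le\delta\,4^{-k-1}.$$

On $\prod_iW_{s_i}$, the exponent differs from that of (22) by $O(Tk^2N^{-\tau})=O(\delta)$. This set has mass $|\mathcal S|^{-k-1}(1+O(k/N))$. Hence

$$|\mathcal S|^{k+1}Y=(2\mathsf N+|\mathcal S|-2)(1+O(\delta)).$$

Since $\mathsf N\ge1$, we recover $\mathsf N$ with relative error $O(\delta)$. □

*Proof of 3).* Take $A=a_{v_1}$ and a rational $d_1\in(0,a_{v_1}'(0))$. The maximizers of $A(x)-d_1x$ are positive and finite in number. Let $\beta^2$ be the largest. Put $B=0$, $d_2=-1$, $\mathcal S=\{\pm\beta\}$ and $m_N=d_1N^2-N$. Then (21) holds, and $C_N$ and $\beta$ can be computed as in Lemma 6.3 (see the end of Section 8.2).

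Given a graph with $k$ vertices and $h$ edges, repeat the construction of (23) without the vertex $0$, taking $\tilde q(s,s')=-ss'$ on each edge. For $T=\lceil Ck\rceil$ and $N$ a large power of $2k$, the same estimates show that $2^kY$ is within a factor $2$ of

$$\sum_{\sigma\in\{-1,1\}^k}\exp\big(T\beta^2(2\,\mathrm{cut}(\sigma)-h)\big).$$

For $C$ large, $\log(2^kY)/(T\beta^2)$ is within $1/4$ of $2\max_\sigma\mathrm{cut}(\sigma)-h$. A scheme for $L$ therefore solves MAX-CUT in randomized polynomial time. This gives NP $\subset$ BPP, and hence NP = RP. □

## 7 Concluding remarks and open problems

Suppose that #BIS has no polynomial approximation scheme. Then, among the noises satisfying (H0), condition (H2) is necessary and sufficient for the likelihood to have such a scheme on all attractive signals. The Gamma noises were chosen for an algebraic reason, their conjugacy with the filter. They are also tractable beyond the Markov case, and there log-concavity of $\psi$ is all that is needed.

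Three questions remain.

1) Our polynomial bounds have high degree, and we make no claim of practical efficiency. Faster Ising samplers such as that of Feng, Guo and Zhang (2026) should help.

2) The cost is polynomial in the bounds of (10). We do not know whether it can be made polynomial in their logarithms.

3) The hardness statements concern worst-case signals and data. They leave open the complexity of the Gaussian noise for a fixed family such as ARFIMA, or for data drawn from the model.

## References

[1] Applegate D. and Kannan R. (1991). Sampling and integration of near log-concave functions. *Proc. 23rd STOC*, 156–163.

[2] Brydges D., Fröhlich J. and Sokal A. (1983). The random-walk representation of classical spin systems and correlation inequalities II. *Comm. Math. Phys.* **91**, 117–139.

[3] Brydges D., Fröhlich J. and Spencer T. (1982). The random walk representation of classical spin systems and correlation inequalities. *Comm. Math. Phys.* **83**, 123–150.

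[4] Chaleyat-Maurel M. and Genon-Catalot V. (2006). Computable infinite-dimensional filters with applications to discretized diffusion processes. *Stoch. Proc. Appl.* **116**, 1447–1467.

[5] Chen X., Feng W., Ju Z., Miao T., Yin Y. and Zhang X. (2025). Faster mixing of the Jerrum–Sinclair chain. *Proc. 66th FOCS*.

[6] Douc R., Moulines E., Olsson J. and van Handel R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.* **39**, 474–513.

[7] Dyer M., Goldberg L.A., Greenhill C. and Jerrum M. (2004). The relative complexity of approximate counting problems. *Algorithmica* **38**, 471–500.

[8] Feng W., Guo H. and Zhang Y. (2026). An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models. arXiv:2609.26197.

[9] Genon-Catalot V. (2003). A non-linear explicit filter. *Statist. Probab. Lett.* **61**, 145–154.

[10] Genon-Catalot V. and Kessler M. (2004a). Random scale perturbation of an AR(1) process and its properties as a nonlinear explicit filter. *Bernoulli* **10**, 701–720.

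[11] Genon-Catalot V. and Kessler M. (2004b). Statistical inference for a random scale perturbation of an AR(1)-process. Preprint.

[12] Goldberg L.A. and Jerrum M. (2007). The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.* **16**, 43–61.

[13] Goldberg L.A. and Jerrum M. (2012). Approximating the partition function of the ferromagnetic Potts model. *J. ACM* **59**, article 25.

[14] Gunaratnam T., Panagiotis C., Panis R. and Severo F. (2025). The supercritical phase of the $\varphi^4$ model is well behaved. arXiv:2501.05353.

[15] Jerrum M. and Sinclair A. (1993). Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* **22**, 1087–1116.

[16] Karlin S. and Rinott Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* **10**, 467–498.

[17] Karlin S. and Rinott Y. (1981). Total positivity properties of absolute value multinormal variables with applications to confidence interval estimates and related probabilistic inequalities. *Ann. Statist.* **9**, 1035–1049.

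[18] Kelly D.G. and Sherman S. (1968). General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.* **9**, 466–484.

[19] Kon Kam King G., Papaspiliopoulos O. and Ruggiero M. (2021). Exact inference for a class of hidden Markov models on general state spaces. *Electron. J. Stat.* **15**; arXiv:2006.03452.

[20] Lu S.L. and Yau H.-T. (1993). Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* **156**, 399–433.

[21] Miao T. (2026). Near-linear-time sampling of the ferromagnetic Ising model at the tree uniqueness threshold. arXiv:2611.04786.

[22] Nacu Ş. (2003). Glauber dynamics on the cycle is monotone. *Probab. Theory Related Fields* **127**, 177–185.

[23] Newman C.M. (1975). Gaussian correlation inequalities for ferromagnets. *Z. Wahrsch. Verw. Gebiete* **33**, 75–93.

[24] Papaspiliopoulos O. and Ruggiero M. (2014). Optimal filtering and the dual process. *Bernoulli* **20**, 1999–2019.

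[25] Randall D. and Wilson D. (1999). Sampling spin configurations of an Ising system. *Proc. 10th SODA*, 959–960.

[26] Simon B. and Griffiths R.B. (1973). The $(\phi^4)_2$ field theory as a classical Ising model. *Comm. Math. Phys.* **33**, 145–164.

[27] Sinclair A. and Jerrum M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* **82**, 93–133.

## 8 Appendix

### 8.1 Classical results

**(A1)** (Griffiths inequalities; Kelly and Sherman, 1968.) Consider an Ising model with nonnegative couplings and no field. Products of spins have nonnegative expectations and are nonnegatively correlated.

**(A2)** (FKG inequality; see Karlin and Rinott, 1980.) Let a probability on $\mathbb R^n$ have a smooth positive density $g$ with respect to a product measure, with $\partial_i\partial_j\log g\ge0$ for $i\ne j$ on a box containing its support. Then bounded increasing functions are nonnegatively correlated. By truncation, one of the two functions may be merely integrable.

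**(A3)** (Jerrum and Sinclair, 1993; Randall and Wilson, 1999.) Consider an Ising model with arbitrary nonnegative couplings and no field. The logarithm of its partition function can be estimated within $\eta$, with failure probability at most $\eta$. Its spins can be sampled within $\eta$ in total variation. Both take time polynomial in the input length and $1/\eta$.

**(A4)** (Cheeger's inequality, in the form given by its proof; Sinclair and Jerrum, 1989.) Let $P$ be a finite irreducible chain, reversible for $\hat\mu$, with nonnegative eigenvalues. Let $g$ be an eigenfunction for its second eigenvalue $\lambda_2$. Some nontrivial set $A=\{g>s\}$ satisfies

$$\sum_{y\in A,\,y'\notin A}\hat\mu(y)P(y,y')\le\sqrt{2(1-\lambda_2)}\;\min(\hat\mu(A),\hat\mu(A^c)).$$

After $N$ steps from any point, the total variation distance to $\hat\mu$ is at most $\lambda_2^N/\min\hat\mu$.

### 8.2 Proof of Lemma 6.3

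*Proof.* Let $G(u)$ and $H(u)$ be the functions $A(u^2)-d_1u^2$ and $B(u^2)-d_2u^2$, each minus its value at $\beta$. Then $G\le0$, and its zero set $\mathcal O$ is finite and contains $\mathcal S$. The function $H$ vanishes on $\mathcal S$ and is negative on $\mathcal O\setminus\mathcal S$.

By analyticity and the logarithmic upper bounds on $A$ and $B$, there is an integer $\ell\ge2$ with

$$G(u)\le-c\min(1,\operatorname{dist}(u,\mathcal O))^\ell(1+u^2),\qquad H(u)\le C(1+u^2).$$

Take $\tau=1/(2\ell)$. A point outside $W$ is either at distance more than $N^{-\tau}$ from $\mathcal O$, or within $N^{-\tau}$ of $\mathcal O\setminus\mathcal S$. In the first case $NG\le-c\sqrt N(1+u^2)$, and in the second $H\le-c$. So there is $c_1>0$ such that, for large $N$,

$$NG(u)+H(u)\le-c_1(1+u^2)\qquad(u\notin W). \tag{24}$$

Write $m=d_1N^2+(d_2-b)N$. The density of $\rho_N$, with $m$ in place of $m_N$, is proportional to

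$$g_b(u)=\exp\big(N^2G(u)+NH(u)+Nbu^2\big).$$

Let $\kappa=c_1/(3+\beta^2)$ and $|b|\le\kappa$. At $s\in\mathcal S$ we have $G(s)=G'(s)=H(s)=0$. Integrating over $|u-s|\le1/N$ for the lower bound, we get

$$cN^{-1}e^{Nbs^2}\le\int_{W_s}g_b\le\exp\big(Nbs^2+CN^{1-\tau}\big). \tag{25}$$

By (24), $\int_{W^c}e^{\kappa Nu^2}g_b\le Ce^{-c_1N}$. By (25), the total mass of $g_b$ is at least $cN^{-1}e^{-\kappa\beta^2N}$. The ratio is at most $CNe^{-3\kappa N}$. This proves the first part of (21) for large $N$, uniformly in $|b|\le\kappa$.

Fix rationals $s_*\in(\alpha,\beta)$ and $R_*>\beta$. Let $\omega(m)$ be the probability of $|u|>s_*$ given $|u|\le R_*$ under the normalized $g_b$. This function of $m$ is decreasing and $R_*^2$-Lipschitz. By (25) and the bound just proved, it tends to $1$ when $b=\kappa$ and to $0$ when $b=-\kappa$.

For $0\le m\le CN^2$, the exponent $N^2A(u^2)+NB(u^2)-mu^2$ is $O(N^2)$-Lipschitz on $[-R_*,R_*]$. It can be evaluated within $1/N$ in polynomial time. Riemann sums of mesh at most $N^{-3}$ therefore give $\omega(m)$ within $O(1/N)$. A search among the multiples of $1/N$ finds $m_N$ with

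$$\omega(m_N)=2/|\mathcal S|+O(1/N).$$

By monotonicity, the corresponding $b$ satisfies $|b|\le\kappa$ for large $N$. Symmetry now gives the second part of (21).

The same sums give $\log C_N$ within $O(1/N)$, since the mass outside $[-R_*,R_*]$ is exponentially small. They also give the conditional means of $|u|$ on $[0,s_*]$ and on $[s_*,R_*]$. These are within $O(N^{-\tau})$ of $\alpha$ and $\beta$.

In the setting of Theorem 4.1, 3), the functions $G$ and $H$ have the same properties with $\mathcal S=\{\pm\beta\}$. We take $b=0$. No search is needed, because symmetry alone gives the second part of (21). The mean of $|u|$ on $[0,R_*]$ approximates $\beta$. □
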